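# Broadcasting Lists Over a Noisy Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter holds $K$ out of $M$ messages and sends one codeword of length $n$ over a discrete memoryless broadcast channel. Receiver $j$ writes down $L_j$ messages and is satisfied if any $T_j$ of them are on the transmitter's list. We ask when a fixed number of receivers can all be satisfied with vanishing average error probability. We assume that $T_j=o(n/\log n)$, that the ratios of the thresholds converge, and that the rates $\lim \frac{T_j}{n}\log\frac{MT_j}{KL_j}$ are positive and finite. For two receivers and an arbitrary channel, we determine the feasible rates, up to the boundary, in terms of the private-message capacity region at a fixed input composition. For any number of receivers on a class of channels that includes the erasure broadcast channels, we find the threshold in closed form. Both results come with strong converses.

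## I. Introduction

A classical channel code [1] conveys one prescribed message, and a list decoder [2] may name several candidates for it. Koçak and Erkip [3] allowed a list at the transmitter as well. Their transmitter holds $K$ of $M$ messages, their receiver names $L$, and the two lists must share at least $T$ members. They defined the rate $\mathcal R=\lim\frac Tn\log\frac{MT}{KL}$ and compared it with the Shannon capacity, obtaining conditions that match when $T=1$.

This work asks what happens when one transmission must serve several receivers, each with its own channel, list size and threshold. Suppose a base station announces its free resource blocks. One user needs a single block and cannot afford a wrong guess. Another needs ten and is willing to try many. Neither cares which blocks it learns. The receivers need not find the same messages, and the messages that a receiver finds may change with the noise.

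We study discrete memoryless channels with a fixed number of receivers under average error probability. The thresholds are $o(n/\log n)$ with converging ratios, and the rates $\mathcal R_j$ are positive and finite. In this setting we obtain two answers, each exact up to the boundary.

- **Two receivers, any channel.** Let $T_1/T_2\to\tau\le1$. Communication is possible when, for some input distribution, $(\mathcal R_1,(1-\tau)\mathcal R_2)$ is an achievable pair of private-message rates and $\mathcal R_2\le I(X;Y_2)$. So the second receiver overhears the messages of the first at no cost, up to the limit of its own link.
- **Any number of receivers, erasure channels.** If the capacities are $C_j$, the number of channel uses needed is, to first order,
$$\sum_{t=1}^{\max_j T_j}\ \max_{j:\,T_j\ge t}\ \frac1{C_j}\log\frac{MT_j}{KL_j}.$$
The same holds for the larger class of channels in Definition 6.

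Both converses follow from one necessary condition, valid for every channel and any number of receivers. Its main step shows that nothing is gained by letting the noise decide which messages a receiver finds. We also show its limits: it fails for thresholds proportional to $n$, and it is not sufficient for all four-receiver channels.

With one receiver the problem is an instance of lossy joint source-channel coding [4], and we claim nothing new for it. Degraded message sets [5] and priority encoding [6] serve receivers that decode prescribed messages exactly. Pliable index coding [7] and content-type coding [8] leave the choice of messages open, but still require exact decoding. Broadcasting a constant fraction of the source symbols to each receiver [9] resembles the case of linear thresholds, which we do not solve.

A list plays a role similar to receiver side information. Our condition for equal thresholds has the form of Tuncel's [10], and the two-receiver problem with $\mathcal R_1\le\tau\mathcal R_2$ is close to one treated by Kramer and Shamai [11]. The difference is that a receiver here needs a short list for each message separately, which a short list of message tuples does not provide. The converse uses the blowing-up method of Ahlswede, Gács and Körner [12] and Marton's coding theorem [13].

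### A. Notation

- $[k]=\{1,\dots,k\}$, and $\binom{\mathcal A}{k}$ is the family of $k$-element subsets of $\mathcal A$.
- Bold letters denote sequences. Logarithms are natural, and limits are taken as $n\to\infty$.
- $I(P,W)$ is the mutual information across a channel $W$ with input distribution $P$.
- The type of a sequence is its empirical distribution.

## II. Problem Definition

A memoryless broadcast channel has a finite input alphabet $\mathcal X$ and a fixed number $J$ of receivers. Receiver $j$ has a finite output alphabet $\mathcal Y_j$, a transition law $W_j(y|x)$ and a capacity $C_j$. The integers $M,K,L_j,T_j$ depend on $n$ and satisfy
$$1\le T_1\le\dots\le T_J\le K\le M,\qquad T_j\le L_j\le M.$$
We put $T_0=0$.

**Definition 1.** A *broadcast list encoding/decoding (LED) code* consists of an encoder $f:\binom{[M]}K\to\mathcal X^n$ and decoders $g_j:\mathcal Y_j^n\to\binom{[M]}{L_j}$, $j\in[J]$.

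**Definition 2.** Let $\Lambda$ be uniform on $\binom{[M]}K$ and let $f(\Lambda)$ be sent. The code *succeeds* if $|g_j(\mathbf Y_j)\cap\Lambda|\ge T_j$ for every $j$. A family of codes, one for each $n$, is *feasible* if its probability of success tends to 1.

**Definition 3.** The *resolution* and the *rate* of receiver $j$ are
$$b_j=\log\frac{MT_j}{KL_j},\qquad \mathcal R_j=\lim\frac{T_jb_j}{n}.$$

The following assumptions apply to all theorems and corollaries.

- **(A1)** Each $\mathcal R_j$ exists and lies in $(0,\infty)$.
- **(A2)** $T_J=o(n/\log n)$, and $T_i/T_j$ converges for all $i<j$.

They imply that $b_j/\log n\to\infty$. We place no bound on the growth of $M$.

**Definition 4.** For positive $c_1,\dots,c_J$, the *load* is
$$\Gamma(c_1,\dots,c_J)=\lim\frac1n\sum_{t=1}^{T_J}\max_{j:\,T_j\ge t}\frac{b_j}{c_j}
=\sum_{k=1}^J\max_{j\ge k}\left(\frac{\mathcal R_j}{c_j}\lim\frac{T_k-T_{k-1}}{T_j}\right).\tag{1}$$
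The second expression comes from grouping the terms with $T_{k-1}<t\le T_k$. It shows that the limit exists and is continuous in the $c_j$.

**Definition 5.** A *private-message code* carries $J$ independent uniform messages, and receiver $j$ decodes the $j$th. For a distribution $P$ on $\mathcal X$, let $\mathcal C(P)$ be the set of $\rho\in[0,\infty)^J$ with the following property. For every $\epsilon>0$ there is a private-message code of some length $k\ge1/\epsilon$ such that

- its $j$th message set has at least $e^{k(\rho_j-\epsilon)}$ elements;
- its average error probability is at most $\epsilon$;
- all its codewords have the same type $P'$, and $\|P'-P\|_1\le\epsilon$.

This is the usual capacity region with the input composition prescribed. Fano's inequality and the concavity of $I(\cdot,W_j)$ give
$$\rho\in\mathcal C(P)\ \Longrightarrow\ \rho_j\le I(P,W_j)\quad\text{for all }j.\tag{2}$$

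## III. Necessary and Sufficient Conditions for Feasibility

Theorem 1 gives a sufficient condition for any number of receivers, and Theorem 2 gives one tailored to two receivers. Theorem 3 is the necessary condition. The propositions used in the proofs are in the Appendix.

**Theorem 1 (Sufficient condition).** *Suppose that some $P$ has $I(P,W_j)>0$ for all $j$ and*
$$\Gamma\big(I(P,W_1),\dots,I(P,W_J)\big)<1 .$$
*Then a feasible family exists.*

*Proof.* We select $T_J$ members of $\Lambda$ and send each in its own time slot. Throughout, $n$ is large.

*Message Selection:* Let $Q=\lceil n^2M/K\rceil$. Draw tables $e_t:[Q]\to[M]$, $t\in[T_J]$, with independent uniform entries. For $t=1,\dots,T_J$ in turn, the encoder picks an index $w_t$ such that $e_t(w_t)$ is a member of $\Lambda$ not picked before.

At every step at least $K-T_J+1\ge K/T_J\ge K/n$ members remain. A step therefore fails with probability at most $(1-K/(nM))^Q\le e^{-n}$.

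Put $\ell_j=\lfloor L_j/T_j\rfloor\ge1$. Then
$$Q/\ell_j\le4n^2e^{b_j}.\tag{3}$$
It suffices that receiver $j$ find, for each $t\le T_j$, a set of at most $\ell_j$ indices containing $w_t$. The corresponding table entries, padded to a list of size $L_j$, include $T_j$ distinct members of $\Lambda$.

*Codebook Generation:* Choose $\gamma>0$ so that $c_j=I(P,W_j)-2\gamma$ is positive for all $j$ and $\Gamma(c_1,\dots,c_J)<1$. Slot $t$ has length
$$N_t=\Big\lceil\max_{j:\,T_j\ge t}b_j/c_j\Big\rceil .$$
By (1), $\sum_tN_t\le n$. For each slot, draw $Q$ codewords with i.i.d. letters of law $P$.

*Encoding:* Send codeword $w_t$ in slot $t$.

*Decoding:* In each slot $t\le T_j$, receiver $j$ keeps the indices whose codewords pass the test of Proposition 1 for $(X;Y_j)$ with margin $\gamma$.

*Error Analysis:* The true index is dropped with probability $e^{-\Omega(N_t)}$. Each false index is kept with probability at most $e^{-N_t(c_j+\gamma)}\le e^{-b_j-\gamma N_t}$. By Markov's inequality and (3), the probability of keeping $\ell_j$ or more false indices is at most $4n^2e^{-\gamma N_t}$.

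Since $N_t\ge b_J/c_J$ and $b_J/\log n\to\infty$, a union bound over the slots and receivers tends to zero. This holds for every $\Lambda$, so some choice of tables and codebooks has vanishing average error probability. ∎

**Theorem 2 (Sufficient condition for two receivers).** *Let $J=2$ and $\tau=\lim T_1/T_2$. Define*
$$\mathcal D_\tau=\bigcup_P\Big\{(r_1,r_2)\in[0,\infty)^2:\ \big(r_1,(1-\tau)r_2\big)\in\mathcal C(P),\ \ r_2\le I(P,W_2)\Big\}.$$
*If $(1+\epsilon)(\mathcal R_1,\mathcal R_2)\in\mathcal D_\tau$ for some $\epsilon>0$, then a feasible family exists.*

*Proof.* Let $P$ witness the hypothesis. If $\tau=1$, the load in Theorem 1 equals $\max_j\mathcal R_j/I(P,W_j)$, which is less than 1 by (2). So assume $\tau<1$, and write $\mathcal R'=(1-\tau)\mathcal R_2>0$.

A private-message code may deliver less than $I(P,W_2)$ nats per letter to receiver 2. We recover the difference by signalling through a permutation of its coordinates.

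*Inner Code:* Take a code as in Definition 5 for the rate pair $(1+\epsilon)(\mathcal R_1,\mathcal R')$. Denote its length by $k$, its type by $P'$, its messages by $U,V$ and its encoder by $\varphi$. Let $\Pi$ be an independent uniform permutation of the $k$ coordinates. Send $\bar X=\Pi(\varphi(U,V))$, and call the outputs $\bar Y_1,\bar Y_2$. Put
$$a=\tfrac1kI(U;\bar Y_1|\Pi),\quad a_0=\tfrac1kI(\Pi;\bar Y_2),\quad a_1=\tfrac1kI(V;\bar Y_2|\Pi),\quad a_2=\tfrac1kI(U;\bar Y_2|\Pi,V).$$

The input $\bar X$ is uniform on a type class, so $D(P_{\bar X}\|P'^{\,k})\le|\mathcal X|\log(k+1)$. By the chain rule and data processing,
$$\begin{aligned}k(a_0+a_1+a_2)=I(\bar X;\bar Y_2)&=kI(P',W_2)-D\big(P_{\bar Y_2}\,\|\,(P'W_2)^k\big)\\&\ge kI(P',W_2)-|\mathcal X|\log(k+1).\end{aligned}$$
A receiver that knows $\Pi$ can undo it, so Fano's inequality bounds $a$ and $a_1$ from below. Taking the tolerance in Definition 5 small enough, we can therefore fix an inner code and a number $\gamma>0$ with
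$$a>\mathcal R_1+2\gamma,\qquad a_1>\mathcal R'+2\gamma,\qquad a_0+a_1+a_2>\mathcal R_2+6\gamma.\tag{4}$$

*Message Selection:* Select $w_1,\dots,w_{T_2}$ as in Theorem 1. Use $T_1$ slots, each of $m=\lfloor n/(kT_1)\rfloor$ inner blocks. The slot length $N=km$ satisfies $N\sim n/T_1$ and $N/\log n\to\infty$. By (3),
$$Q/\ell_1\le e^{N(\mathcal R_1+o(1))},\qquad Q/\ell_2\le e^{N(\tau\mathcal R_2+o(1))}.\tag{5}$$

Cut $[Q]$ into $\lceil Q/\ell_2\rceil$ intervals of length at most $\ell_2$. For $t>T_1$, receiver 2 only needs to know which interval contains $w_t$. By (3), these $T_2-T_1$ intervals together take at most $e^{n(\mathcal R'+o(1))}$ values. Write them as $T_1$ digits $d_1,\dots,d_{T_1}\in[B]$, where $B\le e^{N(\mathcal R'+o(1))}$. Slot $t$ carries $(w,d)=(w_t,d_t)$.

*Codebook Generation:* Let
$$B_0=\big\lceil e^{N(a_0-2\gamma)}\big\rceil,\qquad B_1=\big\lceil e^{N(a_1-\mathcal R'-2\gamma)}\big\rceil .$$
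Draw uniformly random functions $h_0:[Q]\to[B_0]$ and $h_1:[Q]\to[B_1]$. Also draw the following i.i.d. sequences of length $m$, all choices being independent:

- $\boldsymbol\pi(\alpha)$ for $\alpha\in[B_0]$, with the law of $\Pi$;
- $\mathbf u(w)$ for $w\in[Q]$, with the law of $U$;
- $\mathbf v(\beta,d)$ for $(\beta,d)\in[B_1]\times[B]$, with the law of $V$.

*Encoding:* Take $\boldsymbol\pi=\boldsymbol\pi(h_0(w))$, $\mathbf u=\mathbf u(w)$ and $\mathbf v=\mathbf v(h_1(w),d)$. In inner block $i$, send $\pi_i(\varphi(u_i,v_i))$.

*Decoding:* All tests are those of Proposition 1 with margin $k\gamma$. Receiver 1 keeps $w'$ if $\mathbf u(w')$ passes the test for $(U;\bar Y_1|\Pi)$ with side sequence $\boldsymbol\pi(h_0(w'))$. Receiver 2 proceeds in three steps.

1. It finds the unique $\alpha$ for which $\boldsymbol\pi(\alpha)$ passes the test for $(\Pi;\bar Y_2)$.
2. It finds the unique $(\beta,d)$ for which $\mathbf v(\beta,d)$ passes the test for $(V;\bar Y_2|\Pi)$ with side sequence $\boldsymbol\pi(\alpha)$.
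3. It keeps $w'$ if $h_0(w')=\alpha$, $h_1(w')=\beta$, and $\mathbf u(w')$ passes the test for $(U;\bar Y_2|\Pi,V)$ with the two decoded side sequences.

*Error Analysis:* The true sequences pass all four tests except with probability $e^{-\Omega(N)}$.

For $w'\ne w$, the sequence $\mathbf u(w')$ is independent of the pair consisting of the channel output and $\boldsymbol\pi(h_0(w'))$. So receiver 1 keeps $w'$ with probability at most $e^{-N(a-\gamma)}$. By (4), (5) and Markov's inequality, it keeps $\ell_1$ or more false indices with probability at most $e^{-N(\gamma-o(1))}$.

At receiver 2, some false candidate passes step 1 with probability at most $(B_0-1)e^{-N(a_0-\gamma)}\le e^{-N\gamma}$. We may analyse each later step as if it were given the true results of the earlier ones. Some false candidate then passes step 2 with probability at most $B_1Be^{-N(a_1-\gamma)}\le e^{-N(\gamma-o(1))}$. In step 3, each $w'\ne w$ is kept with probability at most
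$$\frac{e^{-N(a_2-\gamma)}}{B_0B_1}\le e^{-N(a_0+a_1+a_2-\mathcal R'-5\gamma)}\le e^{-N(\tau\mathcal R_2+\gamma)}.$$
By (5), the probability of keeping $\ell_2$ or more false indices is at most $e^{-N(\gamma-o(1))}$.

Each slot thus fails with probability $e^{-\Omega(N)}$. A union bound over the $T_1\le n$ slots and an average over the ensemble finish the proof. ∎

For the converse, call a vector $(s_1,\dots,s_J)$ of nonnegative integers an *allocation* if
$$s_1+\dots+s_j\le T_j\quad\text{for every }j.$$
Whatever messages the receivers find, one can then credit $s_j$ of them to receiver $j$ without counting any message twice.

**Theorem 3 (Necessary condition).** *Suppose that the probability of success of some family of codes does not tend to zero. Then there is a distribution $P$ with the following property. For every sequence of allocations for which the limits $\rho_j=\lim s_jb_j/n$ exist, we have $\rho\in\mathcal C(P)$.*

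*Proof.* Restrict $n$ to an infinite set on which the probability of success is at least $2\eta$, where $\eta>0$ is fixed. Then at least a fraction $\eta$ of the lists $\Lambda$ have conditional success probability at least $\eta$.

*Heavy Messages:* For $\mathbf x\in\mathcal X^n$ and $i\in[M]$, let
$$p_{j,\mathbf x}(i)=\Pr\{i\in g_j(\mathbf Y_j)\mid\mathbf X=\mathbf x\}.$$
These numbers sum to $L_j$ over $i$. Hence the set $\mathcal H_j(\mathbf x)=\{i:p_{j,\mathbf x}(i)\ge n^{-2}\}$ of *heavy* messages has at most $n^2L_j$ elements.

Fix a constant $\kappa\ge1$ with $\kappa\mathcal R_j>\log|\mathcal X|$ for all $j$. For fixed $j,\mathbf x$ and uniform $\Lambda$, the sum
$$\Sigma_{j,\mathbf x}(\Lambda)=\sum_{i\in\Lambda}\min\{1,n^2p_{j,\mathbf x}(i)\}$$
has mean at most $n^2KL_j/M=n^2T_je^{-b_j}$. Proposition 2 and (A2) give
$$\Pr\{\Sigma_{j,\mathbf x}(\Lambda)\ge\kappa T_j\}\le\big(n^2e^{1-b_j}\big)^{\kappa T_j}=e^{-n(\kappa\mathcal R_j-o(1))}.$$
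By a union bound, all but a vanishing fraction of the lists satisfy $\Sigma_{j,\mathbf x}(\Lambda)<\kappa T_j$ for all $j$ and all $\mathbf x$ at once. For such a list we may take $\mathbf x=f(\Lambda)$, which gives
$$|\Lambda\cap\mathcal H_j(\mathbf x)|\le\kappa T_j,\qquad \sum_{i\in\Lambda\setminus\mathcal H_j(\mathbf x)}p_{j,\mathbf x}(i)\le\frac{\kappa T_j}{n^2}\le\frac\kappa n.\tag{6}$$

Among the lists that satisfy (6) and have conditional success probability at least $\eta$, keep those whose codewords have the most frequent type $P_n$. Call this family $\mathcal G$. For large $n$,
$$|\mathcal G|\ge\frac\eta2\,(n+1)^{-|\mathcal X|}\binom MK.\tag{7}$$
Pass to a subsequence along which $P_n$ converges, and let $P$ be the limit. This choice does not depend on any allocation.

*Fixing the Received Messages:* Let $\Lambda\in\mathcal G$ and $\mathbf x=f(\Lambda)$. By the second part of (6), with probability at least $\eta/2$ the list $g_j(\mathbf Y_j)$ contains $T_j$ heavy members of $\Lambda$. By the first part, there are at most $2^{\kappa T_j}$ sets of heavy members. So some set $\mathcal S_j(\Lambda)\subseteq\Lambda\cap\mathcal H_j(\mathbf x)$ of size $T_j$ satisfies
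$$\Pr\{\mathcal S_j(\Lambda)\subseteq g_j(\mathbf Y_j)\mid\mathbf X=\mathbf x\}\ge\frac\eta2\,2^{-\kappa T_j}=e^{-o(n)}.$$

Apply Proposition 3 with $v=n^{2/3}$. It gives $r_n=o(n)$ and $\epsilon_n\to0$, both independent of $\Lambda\in\mathcal G$, such that the following event has conditional probability at least $1-\epsilon_n$:
$$E_j:\quad \mathcal S_j(\Lambda)\subseteq g_j(\mathbf y)\text{ for some }\mathbf y\text{ within Hamming distance }r_n\text{ of }\mathbf Y_j.$$

*Entropy Bounds:* From now on let $\Lambda$ be uniform on $\mathcal G$. Given an allocation, choose disjoint sets $Z_j\subseteq\mathcal S_j(\Lambda)$ with $|Z_j|=s_j$, as functions of $\Lambda$. This can be done in the order $j=1,\dots,J$, because $s_1+\dots+s_j\le T_j$.

A uniform $K$-subset of $[M]$ contains a given set of size $s$ with probability at most $(K/M)^s$. Together with (7), this bounds the probability of every value of $Z_{\mathcal A}=(Z_j)_{j\in\mathcal A}$. We obtain
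$$H(Z_{\mathcal A})\ge\sum_{j\in\mathcal A}s_j\log\frac MK-O(\log n)\qquad\text{for all }\mathcal A\subseteq[J].\tag{8}$$

A Hamming ball of radius $r_n$ has $e^{o(n)}$ points. So on $E_j$, the output $\mathbf Y_j$ leaves at most $e^{o(n)}L_j^{s_j}$ possible values for $Z_j$. Off $E_j$, the set $Z_j$ still lies in $\mathcal H_j(\mathbf x)$ for some $\mathbf x$, which leaves at most $|\mathcal X|^n(n^2L_j)^{s_j}$ values. Conditioning on the indicator of $E_j$ gives
$$\begin{aligned}H(Z_j|\mathbf Y_j)&\le\log2+s_j\log L_j+o(n)+\epsilon_n\big(n\log|\mathcal X|+2s_j\log n\big)\\&=s_j\log L_j+o(n).\end{aligned}\tag{9}$$
Now $\log\frac M{KL_j}=b_j-\log T_j$, and $s_j\log T_j=o(n)$ by (A2). Hence (8) and (9) give
$$H(Z_{\mathcal A})-\sum_{j\in\mathcal A}H(Z_j|\mathbf Y_j)\ge n\sum_{j\in\mathcal A}\rho_j-o(n).\tag{10}$$

*Code Generation:* Give each receiver with $\rho_j=0$ a message set with one element, and disregard it. Fix $\epsilon>0$ smaller than every remaining $\rho_j$. Take $n$ so large that $\|P_n-P\|_1\le\epsilon$ and the error term in (10) is less than $n\epsilon$.

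Regard $n$ channel uses as one use of a broadcast channel whose inputs are the sequences of type $P_n$. By (10), Proposition 4 applies to this channel with auxiliary variables $Z_j$ and rates $n(\rho_j-\epsilon)$. It yields arbitrarily long private-message codes for the original channel, with rates $\rho_j-\epsilon$, error probability at most $\epsilon$, and all codewords of type $P_n$. Therefore $\rho\in\mathcal C(P)$. ∎

## IV. Feasibility, Rates and Capacity Regions

We now identify cases in which the conditions of Section III meet.

**Corollary 1.** *Let $J=2$ and $\tau=\lim T_1/T_2$, and let the channel be arbitrary. If $(1+\epsilon)(\mathcal R_1,\mathcal R_2)\in\mathcal D_\tau$ for some $\epsilon>0$, a feasible family exists. If $(\mathcal R_1,\mathcal R_2)\notin\mathcal D_\tau$, the probability of success of every family tends to zero.*

*Proof.* The first claim is Theorem 2. For the second, suppose the probability of success does not tend to zero. Apply Theorem 3 to the allocations $(T_1,T_2-T_1)$ and $(0,T_2)$. It places both $(\mathcal R_1,(1-\tau)\mathcal R_2)$ and $(0,\mathcal R_2)$ in the same $\mathcal C(P)$. By (2), $\mathcal R_2\le I(P,W_2)$, so $(\mathcal R_1,\mathcal R_2)\in\mathcal D_\tau$. ∎

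**Remark 1.** By (2), $\mathcal D_0=\bigcup_P\mathcal C(P)$. The problem therefore contains the private-message broadcast problem, and any answer must involve its capacity region. A recent preprint [14] gives a single-letter description of that region, which we do not use.

**Definition 6.** A broadcast channel with all $C_j>0$ is a *time-division channel* if its receivers can be ordered so that $C_j$ is nondecreasing and, for every $P$, $I(P,W_j)/C_j$ is nonincreasing. This order need not agree with the order of the thresholds.

The two-receiver form of this condition appears in Beigi's study of when time division is optimal [15]. It holds whenever each $W_j$ is a common channel $W$ of positive capacity followed by independent erasures of probability $1-\theta_j<1$, because then $I(P,W_j)=\theta_jI(P,W)$. A noiseless $W$ gives the erasure broadcast channel.

**Corollary 2.** *On a time-division channel with any fixed number of receivers, let*
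$$\Gamma=\lim\frac1n\sum_{t=1}^{T_J}\ \max_{j:\,T_j\ge t}\ \frac1{C_j}\log\frac{MT_j}{KL_j}.$$
*If $\Gamma<1$, a feasible family exists. If $\Gamma>1$, the probability of success of every family tends to zero.*

*Proof.* Let $P$ achieve the capacity of the last receiver in the order of Definition 6. Then $I(P,W_j)/C_j\ge1$ for all $j$, so $P$ achieves every capacity. The first claim now follows from Theorem 1.

For the second, let $j(k)\ge k$ attain the $k$th maximum on the right of (1), with $c_j=C_j$. Put
$$s_j=\sum_{k:\,j(k)=j}(T_k-T_{k-1}).$$
Since $j(k)\le j$ implies $k\le j$, this is an allocation. Its limiting rates satisfy $\sum_j\rho_j/C_j=\Gamma$. If the probability of success does not tend to zero, Theorem 3 and Proposition 5 give $\Gamma\le1$. ∎

**Remark 2.** In both corollaries the list sizes enter the conditions only through the products $KL_j$. The exchange between the two list sizes, observed in [3] for one receiver and $T=1$, thus extends to these broadcast problems.

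**Remark 3.** Layered transmission can lose a factor arbitrarily close to $J$. Take erasure channels with $C_1<\dots<C_J$, all $T_j=1$, and $\mathcal R_j=\theta C_j$. Corollary 2 allows every $\theta<1$.

Suppose instead that a private-message code carries $J$ layers, and receiver $j$ forms its list from the first $j$ decoded layers alone. A fixed list meets $\Lambda$ with probability at most $e^{-b_j}$, so these layers need total rate at least $\mathcal R_j$. Proposition 5 and summation by parts then give $\theta\sum_j(1-C_{j-1}/C_j)\le1$, where $C_0=0$. The sum approaches $J$ when the capacities are far apart.

The next corollary shows how much of its own capacity each receiver can be guaranteed.

**Corollary 3.**

1. *Suppose $T_1/T_J\to1$. On any channel, feasibility requires a $P$ with $\mathcal R_j\le I(P,W_j)$ for all $j$, and strict inequalities suffice.*
2. *Suppose the thresholds are constants not exceeding $T$, and one input distribution achieves every $C_j$. Let $H_T=1+\frac12+\dots+\frac1T$. If $\mathcal R_j<C_j/H_T$ for all $j$, a feasible family exists. The constant $H_T$ cannot be replaced by a smaller one.*

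*Proof.* In part 1 the load is $\max_j\mathcal R_j/c_j$, so Theorem 1 gives sufficiency. Necessity follows from (2) and Theorem 3, applied to the allocations with a single nonzero entry $s_j=T_j$.

In part 2, $T_j\ge t$ implies $\lim b_j/(nC_j)<1/(tH_T)$. The load is therefore less than 1, and Theorem 1 applies. For sharpness, take any time-division channel with $J=T$, and let $T_j=j$ and $\mathcal R_j=\theta C_j$. Then $\Gamma=\theta H_T$, and Corollary 2 rules out $\theta>1/H_T$. ∎

**Remark 4.** Theorem 3 and Corollary 2 fail for thresholds proportional to $n$. Take two 16-ary erasure channels with erasure probabilities $0.9$ and $0$, and let
$$M=15n,\quad K=n,\quad L_1=T_1=\lfloor0.06n\rfloor,\quad L_2=T_2=\lfloor0.6n\rfloor.$$
Arrange the messages in $n$ rows of 15. Let the $i$th symbol name a member of $\Lambda$ in row $i$, or report that there is none. The fraction of nonempty rows converges in probability to $1-(14/15)^{15}>0.64$, so the family is feasible. Yet $\Gamma=1.14\log15/\log16>1.1$. Here it does pay to let the noise choose the messages.

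**Remark 5.** The condition of Theorem 3 is not sufficient on every channel. Let the input be two bits $(X',X'')$, and let four receivers see $X'$, $X''$, $X'\oplus X''$ and $(X',X'')$. Take thresholds $(1,1,1,2)$, $L_j=T_j$ and $M/K=\lceil e^{nr}\rceil$. The necessary condition holds with uniform $P$ for all $r\le\log2$. However, no feasible family exists when $3r>2\log2+\epsilon$ for some $\epsilon>0$. There are two cases.

- The first three receivers name distinct messages. At most $4^n$ triples can be named, so success of this kind has probability at most $4^ne^{-3nr}\to0$.
- Two of them name the same message. At most $e^{n(r-\epsilon)}$ messages have more than $2^ne^{-n(r-\epsilon)}$ preimages under the first of these two decoders, and $\Lambda$ misses all such messages with probability tending to 1. The two outputs determine the codeword, so at most $4^ne^{-n(r-\epsilon)}$ codewords make the two decoders agree on one of the remaining messages. The probability that the fourth receiver succeeds on one of these codewords is at most $4^ne^{-n(r-\epsilon)}e^{-2nr}\to0$.

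## V. Conclusions

We have studied the broadcast of a list to receivers with different channels, list sizes and thresholds. Under (A1) and (A2), a successful code can be converted into private-message codes, one for each way of crediting the delivered messages to the receivers. The resulting necessary condition is tight, up to the boundary, for every two-receiver channel, for time-division channels with any number of receivers, and for asymptotically equal thresholds. General channels with three or more receivers remain open, as do thresholds of order $n/\log n$ or larger.

## Appendix

Propositions 1–4 are standard and are stated in the forms used above. Proposition 5 is the private-message converse for time-division channels.

**Proposition 1.** *Let $(A,S,Y)$ be finite random variables with law $p$, where $A$ is independent of $S$ and $S$ may be constant. Say that a sequence $\mathbf a$ of length $m$ passes the test for $(A;Y|S)$ with margin $\gamma>0$, side sequence $\mathbf s$ and output $\mathbf y$ if all $p(y_i|s_i)$ are positive and*
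$$\prod_{i=1}^m\frac{p(y_i|a_i,s_i)}{p(y_i|s_i)}\ge e^{m(I(A;Y|S)-\gamma)}.$$
*Then i.i.d. triples of law $p$ fail the test with probability $e^{-\Omega(m)}$. For any fixed $\mathbf s$ and $\mathbf y$, an i.i.d. sequence with the law of $A$ passes with probability at most $e^{-m(I(A;Y|S)-\gamma)}$.*

*Proof.* For the first claim, apply Hoeffding's inequality [16] to the logarithm of the product. For the second, apply Markov's inequality, using $\sum_ap(a)p(y|a,s)=p(y|s)$. ∎

**Proposition 2.** *Let $a_1,\dots,a_M\in[0,1]$, let $\Lambda$ be uniform on $\binom{[M]}K$, and let $\mu>0$ satisfy $\mu\ge\frac KM\sum_ia_i$. For $u>0$,*
$$\Pr\Big\{\sum_{i\in\Lambda}a_i\ge u\Big\}\le(e\mu/u)^u.$$

*Proof.* The claim is trivial for $u\le\mu$. By [16, Theorem 4], the moment generating function at $\lambda>0$ is at most that for sampling with replacement, hence at most $\exp(\mu(e^\lambda-1))$. Apply Markov's inequality with $e^\lambda=u/\mu$. ∎

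**Proposition 3 (Blowing-up lemma [12]).** *Let $\mathbf Y$ have $n$ independent coordinates, and let $\Pr\{\mathbf Y\in\mathcal B\}\ge e^{-u}$. For $v>0$, the Hamming distance from $\mathbf Y$ to $\mathcal B$ exceeds $\sqrt{nu/2}+v$ with probability at most $e^{-2v^2/n}$.*

*Proof.* Changing one coordinate changes the distance by at most 1, so the bounded differences inequality [17] applies. Its lower tail shows that the mean distance is at most $\sqrt{nu/2}$. Its upper tail then gives the claim. ∎

**Proposition 4 (Marton's inner bound [13], [18, Chapter 8]).** *Let $Z_1,\dots,Z_J$ be finite random variables, jointly distributed with the input $X$ of a discrete memoryless broadcast channel with outputs $Y_1,\dots,Y_J$. Positive private-message rates $r_1,\dots,r_J$ are achievable with vanishing average error probability if*
$$\sum_{j\in\mathcal A}r_j<H(Z_{\mathcal A})-\sum_{j\in\mathcal A}H(Z_j|Y_j)\quad\text{for every nonempty }\mathcal A\subseteq[J].$$

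The bound is often stated with $X$ a function of the $Z_j$. The form above follows by treating $p(x|z_1,\dots,z_J)$ as part of the channel and then fixing the encoder's randomness.

**Proposition 5.** *On a time-division channel, every achievable vector $\rho$ of private-message rates satisfies $\sum_j\rho_j/C_j\le1$. In particular, this holds for all $\rho\in\mathcal C(P)$.*

*Proof.* Number the receivers in the order of Definition 6. Take a code of length $k$ with messages $U_1,\dots,U_J$. For a function $V$ of the messages, put $F_j(V)=I(\mathbf X;\mathbf Y_j|V)$. We first show that
$$F_{j+1}(V)/C_{j+1}\le F_j(V)/C_j.\tag{11}$$

Let $\theta=C_j/C_{j+1}\le1$. Obtain $\tilde{\mathbf Y}$ from $\mathbf Y_{j+1}$ by erasing each letter independently with probability $1-\theta$. For one letter and any input distribution,
$$I(X;\tilde Y)=\theta I(X;Y_{j+1})\le I(X;Y_j).$$
Replace the letters of $\tilde{\mathbf Y}$ by those of $\mathbf Y_j$ one at a time. At each step, apply this inequality conditionally on $V$ and the other $k-1$ outputs. By the chain rule, $I(\mathbf X;\tilde{\mathbf Y}|V)\le F_j(V)$.

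On the other hand, $\tilde Y^{i-1}$ is a degraded version of $Y_{j+1}^{i-1}$ and the channel is memoryless. Hence
$$\begin{aligned}I(\mathbf X;\tilde{\mathbf Y}|V)&=\theta\sum_{i=1}^kI(X_i;Y_{j+1,i}\mid V,\tilde Y^{i-1})\\&\ge\theta\sum_{i=1}^kI(X_i;Y_{j+1,i}\mid V,Y_{j+1}^{i-1})=\theta F_{j+1}(V).\end{aligned}$$
This proves (11).

Write $U^j=(U_1,\dots,U_j)$, with $U^0$ constant. Since the messages are independent,
$$I(U_j;\mathbf Y_j)\le I(U_j;\mathbf Y_j|U^{j-1})=F_j(U^{j-1})-F_j(U^j).$$
Divide by $C_j$, sum over $j$, and apply (11) with $V=U^j$. This gives
$$\sum_{j=1}^J\frac{I(U_j;\mathbf Y_j)}{C_j}\le\frac{I(\mathbf X;\mathbf Y_1)}{C_1}\le k.$$
Fano's inequality completes the proof. ∎
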